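# On the Necessity of log *n* Neighbors in Regression with Independent Design Points and Ergodic Responses

Claude

*Autonomous unpublished manuscript*

We consider stationary ergodic data with independent design points and integrable responses. The $k$–nearest neighbor regression estimate is $L_1$ consistent for all such data, in probability or almost surely, if and only if $k/n\to0$ and $\liminf k/\log n>0$. For nondecreasing $k$ with $k\to\infty$ and $k/n\to0$, it is strongly consistent for all such data with a given distribution of $|Y|$ if and only if $\sum_n\mathbf P\{|Y|>nk/\log n\}<\infty$. In the counterexamples the design points are i.i.d., the responses are i.i.d., and each response is independent of its own design point, but the pairs are dependent. Histogram estimates, and kernel estimates with a compactly supported kernel that is positive at the origin, fail in this setting for every bandwidth sequence tending to zero.

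*Key words and phrases.* Regression function, nearest neighbor estimate, strong universal consistency, ergodic process, lower bound.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $i\in\mathbb Z$, is a stationary ergodic process in $\mathbb R^d\times\mathbb R$, observed at times $1,\dots,n$. Write $(X,Y)$ for $(X_0,Y_0)$ and $\mu$ for the distribution of $X$. We call the process *admissible* if the $X_i$ are independent and $\mathbf E|Y|<\infty$. No mixing condition is imposed, and a response may depend on the whole design and on all other responses. The goal is to estimate $m(x)=\mathbf E(Y\mid X=x)$.

Distance ties are broken as in Devroye, Györfi, Krzyżak and Lugosi (1994), hereafter DGKL. Take i.i.d. uniform $[0,1]$ variables $Z_i$, independent of the data, and let $\nu$ be the distribution of $V_i=(X_i,Z_i)$ on $\mathcal X=\mathbb R^d\times[0,1]$. At $u=(x,z)$, rank the observations by $\|X_i-x\|$, and rank those at equal distance by $|Z_i-z|$. For $1\le k=k_n\le n$, let $A_i$ be the set of $u$ at which $V_i$ is among the first $k$ of $V_1,\dots,V_n$. The estimate and its error are
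$$m_n(u)=\frac1k\sum_{i=1}^nY_iI_{\{u\in A_i\}},\qquad J_n=\int|m_n(x,z)-m(x)|\,\nu(d(x,z)).$$

The closest earlier results are the following.

1. For *independent pairs*, Stone (1977) proved that $J_n\to0$ in probability whenever $\mathbf E|Y|<\infty$ and
$$k\to\infty,\qquad k/n\to0.\tag{1}$$
DGKL obtained almost sure convergence under (1) for bounded $Y$, and under the further condition $k/\log n\to\infty$ for integrable $Y$. See Györfi, Pestov, Walk and Weiss (2026) for a recent account and for metric spaces.

2. For *mixing data*, consistency theorems are given by Györfi, Härdle, Sarda and Vieu (1989), Irle (1997) and Walk (2010). Kulkarni and Posner (1995) allow an arbitrary design but take the responses to be conditionally independent.

3. For *ergodic data*, no estimate is universally consistent, even when $Y$ is binary [Nobel (1999)]. Consistent estimates exist when a bound on the Lipschitz constant or the variation of $m$ is known [Yakowitz, Györfi, Kieffer and Morvai (1999), Morvai, Kulkarni and Nobel (1999)].

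4. In *system identification*, an i.i.d. input drives a system with memory, and a regression estimate is applied to the output. This has been studied for systems of prescribed structure [Greblicki and Pawlak (2008, 2017)].

This paper determines how far the logarithmic condition of DGKL can be relaxed for admissible processes. The class is suggested by their proof, which controls large responses by combining a bound on $\max_i\nu(A_i)$, a function of the design alone, with the law of large numbers for $|Y_i|$. We show that their strong consistency theorem holds for every admissible process, and that in this class the order $\log n$ cannot be lowered. For smaller nondecreasing $k$ we find the exact moment condition. Our lower bounds use dependence between the pairs; we do not claim that the logarithm is needed for independent pairs.

The dependence needed is of a restricted kind. Call an admissible process *white* if:

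- the $X_i$ are uniform on $[0,1]$;
- $Y_i=g(U_i,X_i,X_{i-1},\dots)\ge0$ for a fixed function $g$, where the $U_i$ are i.i.d. uniform and independent of the design;
- the $Y_i$ are i.i.d., and $Y_i$ is independent of $X_i$ for each $i$.

The regression function of a white process is the constant $\mathbf EY$. Placing $[0,1]$ on a coordinate axis gives such processes in every dimension.

## 2. The equivalence theorem

THEOREM 1. *For every $d$ and every sequence $k$, the following are equivalent:*

(a) *$J_n\to0$ almost surely for every admissible process.*

(b) *$J_n\to0$ in probability for every admissible process.*

(c) *$\lim k/n=0$ and $\liminf k/\log n>0$.*

*Moreover, if (1) holds and $\liminf k/\log n=0$, then there are a white process and integers $n_1<n_2<\cdots$ such that $J_{n_j}\to\infty$ in probability.*

REMARK 1 (The mechanism). Among $n$ uniform points there are gaps of order $\log n/n$. A response observed in such a gap receives total weight of order $\log n/(nk)$, whereas the average weight is $1/n$. Our processes produce their large responses when the design point falls in a gap left by its predecessors.

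REMARK 2 (Discrimination). For bounded $Y$, condition (1) suffices (Lemma 5). Thus the $k$–nearest neighbor rule is strongly Bayes risk consistent for every admissible process with binary labels, the risk being that of an independent test pair.

PROOF OF THEOREM 1. Statement (a) implies (b). By Theorem 1 of DGKL, convergence in probability for all independent samples with bounded $Y$ forces (1). So (b) implies (c) once the last assertion is established. We prove that assertion first, and then show that (c) implies (a). Both parts use the following inequality.

LEMMA 1 [McDiarmid (1989)]. *Let $W$ be a function of $n$ independent random variables that changes by at most $c$ when one argument is changed. Then, for $t>0$, each of $\mathbf P\{W-\mathbf EW\ge t\}$ and $\mathbf P\{W-\mathbf EW\le-t\}$ is at most $\exp(-2t^2/(nc^2))$.*

The next lemma places large responses in gaps without disturbing the distribution of either sequence. Put $r_N=\log N/(8N)$.

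LEMMA 2. *Let $F$ be a distribution on $[0,\infty)$ with finite mean. Let $N(y)$ be a nondecreasing function with positive integer values such that $N(y)\le y^3$ for large $y$. There are a number $y_0$ and a white process with $Y\sim F$ such that, for all large $n$ and all $i$,*
$$\mathbf P\Big\{Y_i>y_0,\ N(Y_i)\ge n,\ \min_{1\le l\le N(Y_i)}|X_i-X_{i-l}|\le r_{N(Y_i)}\Big\}\le n^{-2}.\tag{2}$$

PROOF. Let all $X_i$ and $U_i$ be independent and uniform, and put $\mathcal F_i=\sigma(X_l,U_l:l\le i)$. View $[0,1)$ as a circle with Lebesgue measure $\lambda$. Let $G_{i,N}$ be the set of points at circular distance greater than $r_N$ from each of $X_{i-1},\dots,X_{i-N}$. Then
$$\mathbf E\lambda(G_{i,N})=(1-2r_N)^N\sim N^{-1/4},$$
which exceeds $2N^{-1/3}$ for large $N$. Moving one point changes $\lambda(G_{i,N})$ by at most $2r_N$. By Lemma 1, for large $N$,
$$\mathbf P\{\lambda(G_{i,N})<N^{-1/3}\}\le\exp(-32N^{1/3}/\log^2N)\le N^{-3}.\tag{3}$$
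Let $H_{i,N}=G_{i,N}$ if $\lambda(G_{i,N})\ge N^{-1/3}$, and let $H_{i,N}$ be the whole circle otherwise.

Choose $y_0$ so that $F([0,y_0])>0$, $\int_{y>y_0}y\,F(dy)\le1$, and $N(y)\le y^3$ for $y>y_0$. For $y>y_0$, define
$$f_i(x,y)=\frac{I_{\{x\in H_{i,N(y)}\}}}{\lambda(H_{i,N(y)})}\le N(y)^{1/3}\le y.$$
For $y\le y_0$, define
$$f_i(x,y)=\frac{1-\int_{t>y_0}f_i(x,t)\,F(dt)}{F([0,y_0])}\ge0.$$
These definitions give
$$\int f_i(x,y)\,F(dy)=1\ \text{ for all }x,\qquad\int_0^1f_i(x,y)\,dx=1\ \text{ for all }y.\tag{4}$$

Let $Y_i$ be the $U_i$-quantile of the distribution $f_i(X_i,y)F(dy)$. The process is a time-invariant function of an i.i.d. sequence, so it is stationary and ergodic. Given $\mathcal F_{i-1}$, the pair $(X_i,Y_i)$ has distribution $f_i(x,y)\,dx\,F(dy)$. By (4), $Y_i$ has distribution $F$ and is independent of $\mathcal F_{i-1}$, so the $Y_i$ are i.i.d. Rotation invariance shows that $\mathbf Ef_i(x,y)$ does not depend on $x$, and by (4) it equals 1. Hence $X_i$ and $Y_i$ are independent, and the process is white.

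Almost surely, $Y_i>y_0$ implies $X_i\in H_{i,N(Y_i)}$. On the event in (2) we also have $X_i\notin G_{i,N(Y_i)}$, so $H_{i,N}\ne G_{i,N}$ for some $N\ge n$. By (3), this has probability at most $\sum_{N\ge n}N^{-3}\le n^{-2}$. □

We can now prove the lower bound. Assume (1) and $\liminf k/\log n=0$. Choose increasing integers $n_j$ with
$$L_j=\frac{\log n_j}{k_{n_j}}\ge\exp(j^3+1).$$
Let $F$ put mass $p_j=1/(j^2y_j)$ at $y_j=\sqrt{n_j}$, $j\ge1$, and the remaining mass at 0. This is possible since $y_j\ge2$, and the mean of $F$ is $\sum j^{-2}<2$. Apply Lemma 2 with $N(y)=\max(1,\lceil y^2\rceil)$, so that $N(y_j)=n_j$.

Fix a large $j$ and drop it from the notation. By (2), outside an event of probability at most $1/n$,
$$|X_i-X_l|>r_n\quad\text{whenever }1\le l<i\le n\text{ and }Y_i=y.\tag{5}$$

Later observations may fill these gaps, and we must allow for this. For each integer $s$ with $n/L\le s<n$, put $i=n-s$ and $\delta_s=k/(16s)$. Note that $2\delta_s\le r_n$. Let $\xi_s=I_{\{Y_i=y\}}$, and let $\eta_s$ be the indicator that at least $k$ of $X_{i+1},\dots,X_n$ lie within $2\delta_s$ of $X_i$. Given $\mathcal F_i$, the number of these points is binomial with mean at most $4s\delta_s=k/4$. Chebyshev's inequality gives $\mathbf E(\eta_s\mid\mathcal F_i)\le1/k$.

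Suppose that (5) holds, $\xi_s=1$ and $\eta_s=0$. If $|x-X_i|\le\delta_s$, any other observation at least as close to $x$ as $X_i$ lies within $2\delta_s$ of $X_i$, and there are at most $k-1$ of those. Hence $\nu(A_i)\ge\delta_s$. Since the responses are nonnegative, (5) implies
$$J_n+\mathbf EY\ge\int m_n\,d\nu\ge\frac y{16}\sum_s\frac{\xi_s(1-\eta_s)}s.\tag{6}$$

Put $\Lambda=\sum_s1/s\ge\log(L/2)\ge j^3$. The $\xi_s$ are independent, so $\sum_s\xi_s/s$ has mean $p\Lambda$ and variance at most $p\Lambda L/n$. The ratio of the variance to the squared mean is at most
$$\frac L{np\Lambda}\le\frac{\log n}{\sqrt n}\to0.$$
Also, $\mathbf E\sum_s\xi_s\eta_s/s\le p\Lambda/k=o(p\Lambda)$. Therefore, with probability tending to 1, the sum in (6) exceeds $p\Lambda/2$ and $J_{n_j}\ge j/32-2$. This proves the last assertion of the theorem.

It remains to show that (c) implies (a). For $u=(x,z)$, order the points $v=(x',z')$ of $\mathcal X$ lexicographically by $(\|x'-x\|,|z'-z|)$. Let $\rho(u,v)$ be the $\nu$-measure of the points that come no later than $v$, and put
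$$S_a(u)=\{v:\rho(u,v)\le a\}.$$
This is an initial segment of the order. Since $Z_1$ is continuous and independent of $X_1$, the variable $\rho(u,V_1)$ is uniform on $[0,1]$, so $\nu(S_a(u))=\min(a,1)$.

The following is a version of Lemma 3 of DGKL. It rests on the cone argument of Stone (1977) and Devroye and Györfi (1985).

LEMMA 3. *There is a constant $\gamma$, depending only on $d$, such that $\nu\{u:v\in S_a(u)\}\le\gamma a$ for all $v\in\mathcal X$ and $a>0$.*

PROOF. Let $v=(x',z')$. Cover $\mathbb R^d\setminus\{x'\}$ by finitely many cones with vertex $x'$ removed, say $\gamma-2$ of them, such that any two directions in one cone form an angle less than $\pi/3$. In one cone, let $D$ be the set of $x$ for which the open ball with center $x$ and radius $\|x-x'\|$ has $\mu$-measure at most $a$. That ball contains every point of the cone within distance $\|x-x'\|$ of $x'$. Letting $\|x-x'\|$ attain or approach its supremum over $D$, we get $\mu(D)\le a$.

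If $v\in S_a(x,z)$ and $x\ne x'$, then $x$ belongs to one of these sets $D$. If $x=x'$, then $\rho((x,z),v)\ge\mu(\{x'\})|z-z'|$, so such points contribute at most $2a$. □

Write $\|\cdot\|_1$ for the norm of $L_1(\nu)$. For $0<a\le1$, put $T_a\phi(u)=a^{-1}\int_{S_a(u)}\phi\,d\nu$. Then
$$\|T_a\phi\|_1\le\gamma\|\phi\|_1,\qquad\lim_{a\to0}\|T_am-m\|_1=0.\tag{7}$$
The inequality follows from Lemma 3 and Fubini's theorem. By the inequality, it is enough to check the limit when $m$ is bounded and continuous. In that case it follows by dominated convergence: if $x$ is in the support of $\mu$ and $\varepsilon>0$, then $S_a(x,z)\subset\{(x',z'):\|x'-x\|\le\varepsilon\}$ for small $a$.

The next lemma takes the place of a mixing condition. It says that, for events of exponentially small probability, we may act as if the responses depended on the design only through a finite partition. Its proof compares finite-order and infinite-order conditional probabilities, a device borrowed from Algoet and Cover (1988).

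Fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal X$, each refining the previous one, that generate the Borel sets. Write $Y_i^j=(Y_i,\dots,Y_j)$, and similarly for other sequences. The process $(V_i,Y_i)$ is ergodic, being the product of an ergodic process and an i.i.d. one.

LEMMA 4. *Consider an admissible process in which $Y$ takes values in a finite set $\mathcal Y$, and let $\beta>0$. For all sufficiently large $\ell$ the following holds. Suppose that Borel sets $B_n\subset\mathcal X^n\times\mathcal Y^n$ satisfy*
$$\big(\nu(\cdot\mid c_1)\times\dots\times\nu(\cdot\mid c_n)\big)\{v:(v,y)\in B_n\}\le e^{-\beta n}\tag{8}$$
*for all large $n$, all $y\in\mathcal Y^n$ and all cells $c_1,\dots,c_n\in\mathcal P_\ell$ of positive measure. Then, almost surely, $(V_1^n,Y_1^n)\in B_n$ for only finitely many $n$.*

PROOF. Let $C_i$ be the cell of $\mathcal P_\ell$ that contains $V_i$. Let $\mathcal G_i$ be generated by the entire sequence $(V_l)_{l\in\mathbb Z}$ and by $Y_l$, $l<i$. Let $g_i$ be the conditional probability mass function of $Y_i$ given $\mathcal G_i$, evaluated at $Y_i$. Let $q$ be the conditional mass function of $Y_0$ given $(Y_{-\ell}^{-1},C_{-\ell}^{\ell})$, taken to be uniform when the condition has probability zero, and put
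$$q_i=q(Y_i\mid Y_{i-\ell}^{i-1},C_{i-\ell}^{i+\ell}).$$

The numbers $\mathbf E(-\log q_0)$ and $\mathbf E(-\log g_0)$ are conditional entropies of $Y_0$. As $\ell\to\infty$, the $\sigma$-fields generated by $(Y_{-\ell}^{-1},C_{-\ell}^{\ell})$ increase to $\mathcal G_0$. Entropy is a bounded continuous function of a distribution on $\mathcal Y$, so martingale convergence gives $\mathbf E\log(g_0/q_0)\to0$. Take $\ell$ so large that this expectation is below $\beta/2$. By the ergodic theorem, almost surely the event
$$\Omega_n=\Big\{\prod_{i=1}^ng_i\le e^{\beta n/2}\prod_{i=1}^nq_i\Big\}$$
occurs for all large $n$.

For $y\in\mathcal Y^n$, let $p(y)=\mathbf P\{Y_1^n=y\mid\mathcal G_1\}$, so that $p(Y_1^n)=\prod_{i=1}^ng_i$. For $w\in\mathcal Y^\ell$, define
$$q^w(y)=\prod_{i=1}^nq(y_i\mid y_{i-\ell}^{i-1},C_{i-\ell}^{i+\ell}),\qquad\text{where }y_{1-\ell}^0=w.$$
This is a function of the cells alone, and $\sum_yq^w(y)=1$. On $\Omega_n$ we have $p(Y_1^n)\le e^{\beta n/2}\sum_wq^w(Y_1^n)$. Conditioning on $\mathcal G_1$ therefore gives
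$$\mathbf P\{\Omega_n,\ (V_1^n,Y_1^n)\in B_n\}\le e^{\beta n/2}\sum_w\sum_y\mathbf E\big(q^w(y)I_{\{(V_1^n,y)\in B_n\}}\big).$$
Given all the cells, the $V_i$ are independent with distributions $\nu(\cdot\mid C_i)$. By (8), the right side is at most $|\mathcal Y|^\ell e^{-\beta n/2}$. The Borel–Cantelli lemma finishes the proof. □

LEMMA 5. *Under (1), $J_n\to0$ almost surely for every admissible process with bounded $Y$.*

PROOF. Rounding the responses to within $\delta$ changes $J_n$ by at most $2\delta$. We may thus assume that $Y$ takes finitely many values and that $|Y|\le1$. As in DGKL, put $a=k/n$ and
$$m_n^*(u)=\frac1k\sum_{i=1}^nY_iI_{\{V_i\in S_a(u)\}}.$$
The index sets used by $m_n(u)$ and $m_n^*(u)$ are nested, so
$$|m_n(u)-m_n^*(u)|\le\Big|\frac1k\sum_{i=1}^nI_{\{V_i\in S_a(u)\}}-1\Big|.$$
The right side is $|m_n^*-m|$ for the constant response 1. It therefore suffices to prove that $\|m_n^*-m\|_1\to0$ almost surely.

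Fix $\varepsilon>0$. With the cells $C_i\in\mathcal P_\ell$ as above, set
$$\phi_n=\frac1n\sum_{i=1}^n\frac{Y_iI_{C_i}}{\nu(C_i)},\qquad\Delta_n=\|m_n^*-T_a\phi_n\|_1.$$
Regard $\Delta_n$ as a function of $(V_1^n,Y_1^n)$. Hold the responses fixed and let the design have the product distribution in (8). Then $\phi_n$ is nonrandom, and $m_n^*(u)$ has mean $T_a\phi_n(u)$. Under this distribution, the Cauchy–Schwarz inequality and Lemma 3 give
$$(\mathbf E\Delta_n)^2\le\int\operatorname{Var}(m_n^*(u))\,\nu(du)\le\frac1{k^2}\sum_{i=1}^n\mathbf E\,\nu\{u:V_i\in S_a(u)\}\le\frac\gamma k.$$
Moving one $V_i$ within its cell changes $\Delta_n$ by at most $2\gamma a/k=2\gamma/n$. By Lemma 1, the sets $B_n=\{\Delta_n>2\varepsilon\}$ satisfy (8) with $\beta=\varepsilon^2/(2\gamma^2)$ as soon as $\gamma/k\le\varepsilon^2$.

This $\beta$ does not depend on $\ell$. Let $\phi$ be obtained by averaging $m$ over the cells of $\mathcal P_\ell$, and choose $\ell$ so large that Lemma 4 applies and $\|\phi-m\|_1\le\varepsilon$. The ergodic theorem, applied to each cell, shows that $\|\phi_n-\phi\|_1\to0$ almost surely. By (7),
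$$\|m_n^*-m\|_1\le\Delta_n+\gamma\|\phi_n-m\|_1+\|T_am-m\|_1,$$
and the upper limit of the right side is at most $(2+\gamma)\varepsilon$ almost surely. □

For large responses, we replace the bound on $\max_i\nu(A_i)$ by one that depends on the size of the response. Put $\Gamma=480\gamma$.

LEMMA 6. *If $k\to\infty$, there are random variables $R_n$, depending only on $V_1^n$ and tending to zero almost surely, such that simultaneously for all $t_1,\dots,t_n\in\{0\}\cup[2,\infty)$,*
$$\frac1k\sum_{i=1}^nt_i\,\nu(A_i)\le\frac\Gamma n\sum_{i=1}^nt_i\Big(1+\frac{\log^+t_i}k\Big)+R_n.$$

PROOF. For $j\ge1$, put $a_j=(2k+160j)/n$. Let $W_j$ be the $\nu$-measure of the set of $u$ for which $S_{a_j}(u)$ contains fewer than $k$ of $V_1,\dots,V_n$. Define $R_n=\sum_j2^jW_j$.

For $u$ outside that set, all $k$ nearest neighbors lie in $S_{a_j}(u)$. Moreover, each $u$ belongs to only $k$ of the sets $A_i$. With $I_j=\{i:2^{j-1}<t_i\le2^j\}$, Lemma 3 yields
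$$\frac1k\sum_{i\in I_j}t_i\,\nu(A_i)\le\frac{\gamma a_j}k\sum_{i\in I_j}t_i+2^jW_j.$$
For $i\in I_j$ we have $j\le3\log t_i$, because $t_i\ge2$. Summing over $j$ gives the asserted inequality.

We now show that $R_n\to0$. If $a_j\ge1$, then $W_j=0$. Otherwise we use the bound $\mathbf P\{B\le\mathbf EB/2\}\le e^{-\mathbf EB/8}$ for binomial $B$ [Chernoff (1952)]. In both cases,
$$\mathbf EW_j\le e^{-na_j/8}=e^{-k/4-20j}.$$
If $na_j>20\log n$, then $e^{-na_j/8}=e^{-na_j/10}e^{-na_j/40}\le n^{-2}e^{-4j}$. The part of $R_n$ coming from these $j$ has expectation at most $n^{-2}$, so it tends to zero almost surely.

Each remaining $j$ satisfies $j\le(\log n)/8$. By Lemma 3, moving one $V_i$ changes $W_j$ by at most $2\gamma a_j\le40\gamma\log n/n$. Lemma 1 gives
$$\mathbf P\{W_j>\mathbf EW_j+n^{-1/4}\}\le\exp\Big(-\frac{\sqrt n}{800\gamma^2\log^2n}\Big).$$
This is summable over these $j$ and over $n$. Almost surely, the remaining part of $R_n$ is therefore at most $e^{-k/4}+2n^{-1/8}$ for all large $n$. □

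Now consider any admissible process and assume (1). Fix $M\ge2$, and put
$$t_i=|Y_i|I_{\{|Y_i|>M\}},\qquad Q_n=\frac1{nk}\sum_{i=1}^nt_i\log^+t_i.$$
If $J_n'$ is the error for the bounded responses $Y_iI_{\{|Y_i|\le M\}}$, then
$$J_n\le J_n'+\frac1k\sum_{i=1}^nt_i\,\nu(A_i)+\mathbf Et_0.$$
Lemmas 5 and 6 and the ergodic theorem give
$$J_n\le(\Gamma+1)\mathbf Et_0+\Gamma Q_n+o(1)\quad\text{almost surely.}\tag{9}$$
Since $\mathbf E|Y|<\infty$, the Borel–Cantelli lemma shows that almost surely $\max_{i\le n}|Y_i|\le n$ for all large $n$. Under (c), it follows that
$$\limsup_{n\to\infty}Q_n\le\Big(\limsup_{n\to\infty}\frac{\log n}k\Big)\mathbf Et_0\quad\text{almost surely},$$
where the first factor is finite. Letting $M\to\infty$ in (9) proves (a). □

## 3. A series test for strong consistency

When $k$ grows more slowly than $\log n$, integrability of $Y$ is no longer enough. The following result gives the exact requirement, for each distribution of $|Y|$ separately.

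THEOREM 2. *Let $k_n$ be nondecreasing and satisfy (1). Let $F$ be a distribution on $[0,\infty)$ with finite mean, and consider the series*
$$\sum_{n\ge3}F\big((b_n,\infty)\big),\qquad b_n=\frac{nk_n}{\log n}.\tag{10}$$

(a) *If (10) converges, then $J_n\to0$ almost surely for every admissible process with $|Y|\sim F$.*

(b) *If (10) diverges, there is a white process with $Y\sim F$ for which $\limsup J_n=\infty$ almost surely.*

REMARK 3 (Powers of the logarithm). For nondecreasing $k\sim(\log n)^\alpha$ with $0<\alpha<1$, the series converges if and only if $\mathbf E|Y|(\log^+|Y|)^{1-\alpha}<\infty$.

REMARK 4 (Stone's conditions). If $\mathbf E|Y|\log^+|Y|<\infty$, then $Q_n\to0$ almost surely in (9). Thus (1) alone gives strong consistency, whether or not $k$ is monotone. No weaker condition on $F$ will do. Indeed, if this moment is infinite, then $\sum_n\mathbf P\{|Y|>cn/\log n\}=\infty$ for every $c$. Taking $k_n=1,2,\dots$ on successive, sufficiently long blocks then makes (10) diverge while (1) holds.

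REMARK 5 (Modes of convergence). Since $\max_{i\le n}|Y_i|\le n$ eventually, (9) and Markov's inequality show that $J_n\to0$ in probability under (1) whenever
$$\mathbf E\big(|Y|\log^+|Y|\,I_{\{|Y|\le n\}}\big)=o(k).$$
Take $k=\lceil\sqrt{\log n}\,\rceil$ for $n\ge2$, and let $\mathbf P\{Y>t\}=1/(t(\log t)^{3/2}\log\log t)$ for large $t$. The expectation above is $O(\sqrt{\log n}/\log\log n)$, while the terms of (10) are asymptotic to $1/(n\log n\log\log n)$. So there is a white process for which $J_n\to0$ in probability although $J_n$ is almost surely unbounded.

PROOF OF THEOREM 2. For $n\ge3$ the sequence $b_n$ is increasing, and $\sqrt n\le b_n\le n^2$.

(a) Put $N(y)=\min\{n\ge3:b_n\ge y\}$. Then
$$\mathbf EN(|Y|)=3+\sum_{n\ge3}\mathbf P\{|Y|>b_n\}<\infty.$$
By the Borel–Cantelli lemma, almost surely $\max_{i\le n}|Y_i|\le b_n$ for all large $n$.

If $1\le t\le b_n$ and $N=N(t)$, then $N\le n$. Hence $t\le b_N\le Nk_n/\log N$ and $\log t\le2\log N$, so that $t\log t\le2k_nN(t)$. By the ergodic theorem, almost surely,
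$$\limsup_{n\to\infty}Q_n\le\lim_{n\to\infty}\frac2n\sum_{i=1}^nN(|Y_i|)I_{\{|Y_i|>M\}}=2\mathbf E\big(N(|Y|)I_{\{|Y|>M\}}\big).$$
Now let $M\to\infty$ in (9).

(b) For each positive integer $c$ we have $b_{2cn}\ge cb_n$ when $n\ge\max(3,2c)$. The terms of (10) are nonincreasing, so $\sum_nF((cb_n,\infty))=\infty$ for every $c$. Taking $\omega_n=1,2,\dots$ on successive, sufficiently long blocks, we obtain a nondecreasing sequence $\omega_n\to\infty$ with
$$\sum_nF\big((\omega_nb_n,\infty)\big)=\infty.$$
This time put $N(y)=\min\{n\ge3:\omega_nb_n\ge y\}$. Then $N(y)\le y^3$ for $y\ge2$, and Lemma 2 supplies a white process with $Y\sim F$.

The $Y_n$ are independent. By the second Borel–Cantelli lemma, almost surely $Y_n>\omega_nb_n$ for infinitely many $n$. For such $n$, the integer $N=N(Y_n)$ exceeds $n$. By (2) with $i=n$ and the first Borel–Cantelli lemma, for all but finitely many of these $n$ the point $X_n$ is at distance greater than $r_N$ from $X_1,\dots,X_{n-1}$. It is then the nearest neighbor of every $x$ with $|x-X_n|\le r_N/2$, so $\nu(A_n)\ge r_N/2$.

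The minimality of $N$ and the inequality $N-1\ge n$ give
$$Y_n>\omega_{N-1}b_{N-1}\ge\frac{\omega_n(N-1)k_n}{\log N}.$$
Consequently, for infinitely many $n$,
$$J_n+\mathbf EY\ge\frac{Y_n\,\nu(A_n)}{k_n}\ge\frac{\omega_n(N-1)}{16N}\ge\frac{\omega_n}{32}.\qquad\square$$

## 4. Kernel and histogram estimates

By Theorem 1, the nearest neighbor estimate is consistent for all admissible processes once $k$ is suitably chosen. Compare it with the kernel estimate
$$\frac{\sum_{i=1}^nY_iK((x-X_i)/h)}{\sum_{i=1}^nK((x-X_i)/h)}$$
and with the histogram estimate, which averages the responses over intervals of length $h$. In both we take $0/0=0$. For independent pairs, these estimates are weakly universally consistent for suitable $K$ and $h$ [Stone (1977), Devroye and Wagner (1980)]. Györfi, Morvai and Yakowitz (1998) showed that a partitioning estimate can fail for an ergodic time series, where the design itself is dependent. In the next example the design is independent, and one process defeats all bandwidth sequences tending to zero.

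THEOREM 3. *There are an admissible process with $d=1$ and integers $n_j\to\infty$ with the following property. For every sequence $h=h_n\to0$, the $L_1(\mu)$ error of the histogram estimate at sample size $n_j$ tends to infinity in probability. The same holds for the kernel estimate with any compactly supported kernel $K$ such that $K(0)>0$.*

PROOF. The design will be integer valued. For small $h$, both estimates at an integer $x$ then equal the average $\bar m_n(x)$ of those $Y_i$, $1\le i\le n$, for which $X_i=x$.

Split the positive integers into consecutive groups $D_j$ of sizes $M_j$, to be chosen below. Give each point of $D_j$ probability $\pi_j=2^{-j}/M_j$, and put
$$\tau_j=\lceil e^{j^3}\rceil,\qquad n_j=\tau_j/\pi_j,\qquad\theta_j=(1-\pi_j)^{n_j},\qquad y_j=\frac{2^j}{j^2\theta_j}.$$
Set $Y_i=y_j$ if $X_i\in D_j$ and $X_i$ differs from each of $X_{i-1},\dots,X_{i-n_j}$. Otherwise set $Y_i=0$. Then $\mathbf EY=\sum j^{-2}<2$, and the process is admissible.

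Let $n=n_j$ and $x\in D_j$. For $1\le i\le n$, the event $\{X_i=x,\ Y_i=y_j\}$ has probability $\pi_j\theta_j$. Given this event, the number of occurrences of $x$ in the sample is one plus a binomial $(n-i,\pi_j)$ variable. By Jensen's inequality,
$$\mathbf E\bar m_n(x)\ge\theta_jy_j\sum_{s=0}^{n-1}\frac{\pi_j}{1+s\pi_j}\ge\theta_jy_j\log(1+\tau_j)\ge j\,2^j.$$
Hence $\Sigma_j=\sum_{x\in D_j}\pi_j\bar m_n(x)$ has expectation at least $j$.

Now $\Sigma_j$ is a function of the $2n$ variables $X_{1-n},\dots,X_n$. For $x\in D_j$, the average $\bar m_n(x)$ lies in $[0,y_j]$ and depends only on the times at which $x$ occurs. Changing one variable thus changes $\Sigma_j$ by at most $2\pi_jy_j$, and Lemma 1 gives
$$\mathbf P\{\Sigma_j\le j-1\}\le\exp\Big(-\frac1{4\tau_j\pi_jy_j^2}\Big).$$
Since $\pi_j\le1/2$, we have $\theta_j\ge4^{-\tau_j}$, so $y_j$ has an upper bound that does not depend on $M_j$. Choose $M_j$ so large that the last probability is at most $1/j$. The $L_1(\mu)$ error of $\bar m_{n_j}$ is at least $\Sigma_j-2$, which tends to infinity in probability. □
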